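\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\nr}[1]{\|#1\|_{(r)}}

\title{Minimax Regret in $O(kd)$ Memory for Generalized Factorization Machines and Online Low-Rank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-pass algorithm for the generalized Factorization Machine (gFM) that needs neither a stationary stream nor a low-rank ground truth. The labels may follow any process with bounded fourth moments, and the features may be Gaussian or have drifting laws that satisfy a conditional isometry condition. In dimension $d$, the algorithm stores $O(kd)$ numbers and spends $O(k^2d)$ operations per instance. After $T$ instances, its expected regret against every rank-$k$ gFM is $O(kd\log(dT))$. For $T\ge(kd)^2$ this is optimal up to a constant, even among learners with unlimited time and memory. The result follows from a general theorem: on every oblivious sequence of restricted strongly convex and smooth matrix losses, logarithmic regret against low-rank matrices is achievable in the memory of a constant number of such matrices.
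\end{abstract}

\section{Introduction}

The Factorization Machine \citep{rendle} adds low-rank pairwise interactions to a linear model. With $d$ features and rank $k$ it has $O(kd)$ parameters instead of order $d^2$, which makes it suitable for large data streams. Lin and Ye \citep{linye} introduced the generalized model gFM and a one-pass solver whose memory is also $O(kd)$. On i.i.d.\ Gaussian features with labels from a fixed, well-conditioned rank-$k$ model, their solver reaches error $\epsilon$ from about $k^3d\log(1/\epsilon)$ instances. Later work covers other feature laws and sharper statistical rates \citep{slm,ifm}, as well as online matrix sensing \citep{yangsun}. All of these results recover a fixed target from a stationary source.

The streams on which such models are trained are rarely stationary, and their labels are not low-rank quadratics. The natural goal is then small regret against the best rank-$k$ model. Existing methods give up the economy of the model to achieve it. Gradient descent on the full interaction matrix has regret $O(d^2\log T)$ and needs $d^2$ memory \citep{hak}. Exponential weights over a net of rank-$k$ models reduces $d^2$ to $kd$ in the regret, but takes exponential time. Projection-free methods \citep{occfm,gk} have regret bounds polynomial in $T$, and the rank of their iterates grows with $T$.

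The closest progress concerns linear losses. Garber \citep{garber} asked whether adversarial online PCA is possible in linear memory. Oja's iteration \citep{oja} with a fixed step size can have linear regret \citep{ojalinear}, but a random step size was recently shown to give nearly optimal regret \citep{ojarandom}. That regret is of order $\sqrt T$, and the guarantee does not extend to curved losses by linearization. Subsection \ref{sub:pca} explains why.

In this paper we show that limited memory, drift and misspecification together cost only a constant factor in regret. Our algorithm attains regret $O(kd\log(dT))$ in $O(kd)$ memory. Every learner has regret $\Omega(kd\log(T/(kd)))$, already on stationary and well-specified streams. We know of no earlier polynomial-time algorithm with our regret bound for arbitrary labels, even with unlimited memory. The proof applies to general matrix losses, including logistic gFM and fully adversarial online low-rank approximation.

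Several known ideas enter the construction. Stacking online learners comes from online boosting \citep{boost}, and low-rank proximal steps from the Frank--Wolfe variant of \citep{blockfw}. Recentering to obtain logarithmic regret appears in \citep{co}. The negative term earned by improper prediction is familiar from \citep{audibert}. The quadratic bound on the normal component of a low-rank error is standard in Riemannian analyses \citep{wei}. Our subspace search is a noisy power iteration \citep{hp} with a random step, as in \citep{ojarandom}. Its analysis is adapted from the complex interpolation of matrix products in \citep{sbt,garg}, and we use it only as a tool. Our contribution is a stack whose depth does not grow with $T$ or $d$, with an analysis that pays for the search once per eigenvalue of the comparator.

Section 2 describes the setting and its difficulties. Section 3 presents the algorithm and the main theorems. Section 4 gives the analysis, and Section 5 concludes.

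\section{gFM on a Drifting Stream}

A rank-$k$ gFM, for $1\le k<d$, is a function
\[
h(\boldsymbol x)=w_0+\boldsymbol x^\top\boldsymbol w+\boldsymbol x^\top M\boldsymbol x,\qquad M=M^\top\in\R^{d\times d},\quad\mathrm{rank}(M)\le k .
\]
In round $t$ the learner sees $\boldsymbol x_t$, predicts $\hat y_t$, and then sees $y_t$. The stream is adapted to a filtration $(\mathcal F_t)$, and $\E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$ and the learner's coins. We assume throughout that the stream is \emph{oblivious}, meaning that the filtration is independent of those coins. The regret against $h$ is
\[
R_T(h)=\E\sum_{t=1}^T\big[(y_t-\hat y_t)^2-(y_t-h(\boldsymbol x_t))^2\big].
\]
The comparator $h$ is deterministic, but it may be chosen with full knowledge of the law of the stream, including all future drift. As in \citep{linye}, memory is counted in real numbers and arithmetic is exact.

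Put $D=d+1$ and $r=k+2$. For known scalars $\alpha,\beta>0$ and $J\in\{0,I\}$, define
\[
\Phi_t=\alpha\begin{bmatrix}\beta&\boldsymbol x_t^\top\\ \boldsymbol x_t&\boldsymbol x_t\boldsymbol x_t^\top-J\end{bmatrix},\qquad
M^*=\frac1\alpha\begin{bmatrix}(w_0+\ip MJ)/\beta&\boldsymbol w^\top/2\\ \boldsymbol w/2&M\end{bmatrix}.
\]
Then $h(\boldsymbol x_t)=\ip{M^*}{\Phi_t}$ and $\mathrm{rank}(M^*)\le r$. We write $\|\cdot\|_2$, $\nf\cdot$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $U^\HH$ for the conjugate transpose. On real symmetric $D\times D$ matrices we also use
\[
\nr N=\max\{\nf N,\ \|N\|_*/\sqrt r\},\qquad\mathcal K=\{N:\mathrm{rank}(N)\le r,\ \nf N\le1\}.
\]
If $N$ has rank at most $jr$ with $j\ge1$, then $\nr N^2\le j\nf N^2$.

Our assumption on the features is an analogue in expectation of the CI-RIP condition of \citep{linye}.

\begin{defn}[Conditional RIP]\label{def:rip}
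The stream satisfies the conditional RIP with constant $\kappa\ge1$ if, for all $t$ and all symmetric $N$,
\[
\E_{t-1}\ip N{\Phi_t}^2\ge\nf N^2-\frac{\|N\|_*^2}{2048r},\qquad\big(\E_{t-1}\ip N{\Phi_t}^4\big)^{1/2}\le\kappa\nr N^2 .
\]
\end{defn}

\begin{prop}\label{prop:ex}
The conditional RIP holds for suitable $\alpha,\beta,J$ in the following two cases. The conditional laws may be unknown and may change in every round.

(a) Given the past, the coordinates of $\boldsymbol x_t$ are independent, with mean $0$, variance $1$, bounded eighth moments, and $\E x^4-1-(\E x^3)^2$ bounded below by a positive constant. Then $\kappa=O(1)$. This includes standard Gaussian features.

(b) $\boldsymbol x_t=\boldsymbol\xi_t+s\boldsymbol g_t$, where $s>0$ is a constant and $\E_{t-1}(\boldsymbol u^\top\boldsymbol\xi_t)^8\le1$ for all unit $\boldsymbol u$. Here $\boldsymbol g_t$ is standard Gaussian and independent of $\boldsymbol\xi_t$ and of the past. Then $\kappa=O(k)$.
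\end{prop}

The last condition in (a) is the moment invertibility condition of \citep{slm}. Case (b) allows dependent coordinates and drifting means and covariances.

We solve a more general problem. The learner outputs a symmetric matrix $\hat M_t$, and then a continuously differentiable loss $f_t$ is revealed. The losses are adapted to $(\mathcal F_t)$. Let $F_t=\E_{t-1}f_t$, and assume that $F_t$ is finite with $\nabla F_t=\E_{t-1}\nabla f_t$. In this problem $D\ge2$ and $1\le r\le D$ are arbitrary.

\begin{defn}[Regular losses]\label{def:reg}
The losses are $(\kappa,\sigma)$-regular, with $\kappa,\sigma\ge1$, if whenever $\nr X\le9$ and $\nr{X+N}\le9$,
\begin{gather}
\nf N^2-\frac{\|N\|_*^2}{512r}\le F_t(X+N)-F_t(X)-\ip{\nabla F_t(X)}N\le\kappa\nr N^2,\label{eq:rsc}\\
\E_{t-1}\big[(\nabla f_t(X))^2\big]\preceq\sigma^2I.\label{eq:var}
\end{gather}
\end{defn}

Eq.~\eqref{eq:rsc} is restricted strong convexity and smoothness in the form used for offline low-rank estimation \citep{anw}. Losses in different rounds need not be related, and their minimizers need not have low rank. The losses may also be deterministic, in which case $F_t=f_t$.

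\subsection{gFM and Online PCA}\label{sub:pca}

The analysis of \citep{linye} treats every mini-batch as a noisy copy of one matrix, so that successive power steps reinforce each other. Under drift there is no such matrix. One might instead pass the gradients to a linear-memory online PCA algorithm. This meets three difficulties.

First, $\nabla f_t(\hat M_t)$ depends on the learner's coins even when the stream is oblivious. A power iteration has no guarantee on such inputs, since they can reward only directions orthogonal to its iterate.

Second, linear losses force regret of order $\sqrt T$, and so do predictions of rank at most $r$. For example, take $r=1$ and $f_t(X)=\nf{X-Y_t}^2$, with $Y_t$ drawn uniformly from $\{e_1e_1^\top,e_2e_2^\top\}$. A rank-one prediction has expected loss at least $3/4$. The best rank-one matrix in hindsight has average loss $1-q^2$, where $q$ is the majority frequency. Since $\E q=1/2+\Theta(T^{-1/2})$, some fixed sequence forces regret $\Omega(\sqrt T)$. The rank must therefore be enlarged, and our memory allows only a constant factor.

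Third, a randomly started subspace search costs a factor $\log d$. Paying it at each of $\log T$ time scales would miss the minimax rate.

\section{Layered One-Pass gFM}

The algorithm runs in epochs of doubling length. Each epoch has a fixed center $C\in\mathcal K$, and a stack of \emph{layers} learns a correction to it. Each layer receives a gradient evaluated at the average of the layers below it. Its input is thus independent of its own coins, which removes the first difficulty.

Averaging the layers earns a negative term in the regret, proportional to their squared distance from the comparator. We take the next center from a random layer in a random round. If that center is far from the comparator, the current epoch has already earned enough to pay for it. This removes the second difficulty.

For the third, let $Q\in\R^{D\times r}$ have orthonormal columns whose span contains the range of $C$. Write
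\[
P=I-QQ^\top,\qquad A_\perp=PAP,\qquad A_\parallel=A-A_\perp .
\]
The two parts of $A$ are orthogonal. A symmetric $S$ with $S_\perp=0$ has rank at most $2r$ and is determined by $SQ$. A layer can therefore learn the tangent part $A_\parallel$ by gradient descent, and needs a search only for the normal part $A_\perp$. Its parameter $\theta=(S,\omega^+,\omega^-)$ ranges over the convex set
\[
\Theta=\big\{\theta:\ S_\perp=0,\ \ \omega^\pm\in[0,\infty)^r,\ \ |\theta|^2:=\nf S^2+\|\omega^+\|_2^2+\|\omega^-\|_2^2\le9\big\}.
\]
We fix the following constants, which we have not tried to optimize:
\begin{gather*}
\varepsilon=1/200,\qquad v=5\sigma,\qquad L=\log(eD),\\
p=\lceil1152\kappa\rceil,\qquad m=\lceil600\kappa p\rceil,\qquad\gamma=1-p/m .
\end{gather*}

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Basis $Q$ and epoch length $n$.
\STATE Set $\theta=0$, $\mu=1/(\varepsilon n)$ and $\eta=\sqrt{L/n}/v$.
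\STATE For each sign, independently draw a Haar-distributed orthonormal frame $U^\pm\in\mathbb C^{D\times r}$ and an angle $\varphi^\pm$ with density $\frac2\pi\cos^2\varphi$ on $(-\frac\pi2,\frac\pi2)$. Set $z^\pm=\eta e^{\mathrm i\varphi^\pm}$.
\FOR{each round}
\STATE Output $V=S+(\mathrm{Re}(H^+-H^-))_\perp$, where $H^\pm=U^\pm\diag(\omega^\pm)(U^\pm)^\HH$.
\STATE Receive a real symmetric matrix $A$.
\STATE $a=\big(A_\parallel,\ \diag((U^+)^\HH A_\perp U^+),\ -\diag((U^-)^\HH A_\perp U^-)\big)$.
\STATE $\theta\leftarrow\mathrm{Proj}_\Theta(\theta-\mu(\theta-a))$ and $U^\pm\leftarrow\mathrm{QR}(U^\pm\pm z^\pm A_\perp U^\pm)$.
\ENDFOR
\end{algorithmic}
\caption{One layer}\label{alg:layer}
\end{algorithm}

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE $D,r,\kappa,\sigma$.
\STATE Set $C=0$.
\FOR{epochs of length $n=1,2,4,\dots$}
\STATE Compute $Q$ from $C$. Start layers $l=p+1,\dots,m$ with fresh coins.
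\STATE Mark one round of the epoch and one layer, uniformly at random.
\FOR{each round $t$ of the epoch}
\STATE Collect the outputs $V_t^l$. Put $X_t^p=0$ and $X_t^l=\frac1l\sum_{j=p+1}^lV_t^j$.
\STATE Predict $\hat M_t=C+X_t^m$ and receive $f_t$.
\STATE Send $A_t^l=X_t^{l-1}-\nabla f_t(C+X_t^{l-1})$ to each layer $l$.
\ENDFOR
\STATE Let $V$ be the output of the marked layer in the marked round. Replace $C$ by a Frobenius-nearest point of $\mathcal K$ to $C+\gamma V$.
\ENDFOR
\end{algorithmic}
\caption{Layered One-Pass gFM}\label{alg:main}
\end{algorithm}

All matrices are kept in factored form. A layer stores $O(rD)$ numbers and needs its input only through $AQ$ and $APU^\pm$. Projection onto $\Theta$ sets negative weights to zero and rescales if necessary. Projection onto $\mathcal K$ keeps the $r$ eigenvalues of largest magnitude and rescales if necessary. Algorithm \ref{alg:main} has $O(\kappa^2)$ layers, so its predictions have rank $O(\kappa^2r)$. Each round takes $O(\kappa^2r)$ products of a gradient with a vector and $O(\kappa^4r^2D)$ further operations. The horizon $T$ need not be known.

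Our main result is the following theorem.

\begin{thm}\label{thm:main}
On every oblivious sequence of $(\kappa,\sigma)$-regular losses, Algorithm \ref{alg:main} uses $O(\kappa^2rD)$ memory and satisfies, for all $T\ge1$ and all $M^*\in\mathcal K$,
\[
\E\sum_{t=1}^T\big[f_t(\hat M_t)-f_t(M^*)\big]\le O\big(r\sigma^2\log(DT)\big).
\]
The hidden constants are absolute.
\end{thm}

For deterministic losses, $M^*$ can be the best matrix of $\mathcal K$ in hindsight. For instance, $f_t(X)=\nf{X-Y_t}^2$ is $(1,20)$-regular for any symmetric $Y_t$ with $\|Y_t\|_2\le1$. Adversarial online low-rank approximation thus has regret $O(r\log(DT))$ in $O(rD)$ memory. For gFM we predict with $\ip{\hat M_t}{\Phi_t}$ and obtain the next theorem.

\begin{thm}\label{thm:gfm}
Suppose that the stream satisfies the conditional RIP with constant $\kappa$.

(a) Let $\E_{t-1}y_t^4\le Y^4$ for a known $Y$. Then Algorithm \ref{alg:main}, run on the rescaled square loss, uses $O(\kappa^2kd)$ memory and $O(\kappa^4k^2d)$ operations per instance. For all $T$ and every rank-$k$ gFM $h$,
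\[
R_T(h)\le O\big(\kappa^2Y^2kd\log(dT)\big).
\]

(b) For labels in $\{-1,1\}$ and the logistic loss, the regret against every gFM with $\nf{M^*}\le1$ is $O(kd\log(dT))$ and the memory is $O(kd)$. These constants depend only on $\kappa$.
\end{thm}

Part (a) needs no eigengap, no bound on the norm or condition number of $h$, and no model for the labels. The next theorem shows that it is optimal for constant $\kappa$ and $T\ge(kd)^2$. Its proof is a standard Bayesian argument.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every learner and every $T$, there are a rank-$k$ gFM $h$ and an i.i.d.\ stream with standard Gaussian features and $\E y_t^4\le Y^4$ such that
\[
R_T(h)\ge cY^2kd\log\big(1+T/(kd)\big).
\]
\end{thm}

These are worst-case rates. On a stationary noiseless stream the error bound of \citep{linye} decays geometrically, and we claim no improvement in that regime.

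\section{Theoretical Analysis}

We first state four lemmas, which are proved in Appendix \ref{app:lemmas}. They give an inequality for one epoch, and this inequality telescopes.

The first lemma controls the subspace search. It needs only conditional second moments. This matters for gFM, where $\|\Phi_t\|_2^2$ is of order $d^2$ while $\|\E\Phi_t^2\|_2$ is of order $d$.

\begin{lem}\label{lem:frame}
Let real symmetric matrices $A_1,\dots,A_n$ be adapted to a filtration $(\mathcal G_t)$, with $\E[A_t^2\mid\mathcal G_{t-1}]\preceq v^2I$. Draw $U_1$ and $z=\eta e^{\mathrm i\varphi}$ as in Algorithm \ref{alg:layer}, independently of $\mathcal G_n$, and let $U_{t+1}=\mathrm{QR}(U_t+zA_tU_t)$. Write $U_{t,j}$ for the first $j$ columns of $U_t$. For every $j\le r$ and every fixed $W\in\R^{D\times j}$ with orthonormal columns,
\[
\E\sum_{t=1}^n\big[\tr(W^\top A_tW)-\tr(U_{t,j}^\HH A_tU_{t,j})\big]\le j\,(L/\eta+\eta v^2n).
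\]
\end{lem}

A layer is judged by the surrogate loss $s(V;A)=\frac12\nf V^2-\ip VA$.

\begin{lem}\label{lem:layer}
The outputs of a layer have rank at most $6r$ and Frobenius norm at most $3$. Suppose that its inputs are as in Lemma \ref{lem:frame}, with $\mathcal G_n$ independent of the layer's coins. For every fixed symmetric $\Delta$ with $\nf\Delta\le3$ and $\mathrm{rank}(\Delta_\perp)\le r$, and every $n'\le n$,
\[
\E\sum_{t=1}^{n'}\big[s(V_t;A_t)-s(\Delta;A_t)\big]\le\frac{\varepsilon n}2\nf\Delta^2+\frac{5rv^2}\varepsilon+2v\sqrt{nL}\,\|\Delta_\perp\|_* .
\]
\end{lem}

We compare every layer with $\Delta=(M^*-C)/\gamma$, which slightly overshoots $M^*-C$. The comparator need not be a stationary point of the losses in any epoch. Without the overshoot, a stack of fixed depth would leave an error linear in $\nf{M^*-C}$. With it, the error is quadratic.

\begin{lem}\label{lem:stack}
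Let $\rho_t^l=\E_{t-1}[s(V_t^l;A_t^l)-s(\Delta;A_t^l)]$. In every round,
\[
F_t(\hat M_t)-F_t(M^*)\le\frac1m\sum_{l=p+1}^m\Big(\rho_t^l-\frac18\nf{V_t^l-\Delta}^2\Big)+\varepsilon\nf\Delta^2 .
\]
\end{lem}

Let $\lambda_1^*,\lambda_2^*,\dots$ be the nonzero eigenvalues of $M^*$. The large ones contribute to the normal part only at second order.

\begin{lem}\label{lem:normal}
For every $b>0$,
\[
\|M^*_\perp\|_*\le\frac{\nf{M^*-C}^2}b+\sum_{j:|\lambda_j^*|<b}|\lambda_j^*| .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\hat M_t$ is determined before round $t$, we may replace $f_t$ by $F_t$ in the regret. Consider an epoch of length $n$ and condition on everything that precedes it. Let $C$ be its center, $C'$ the next center, and $\mathcal R$ the sum of $F_t(\hat M_t)-F_t(M^*)$ over the epoch.

We check the hypotheses of Lemma \ref{lem:layer}. We have $\nf\Delta\le2/\gamma\le3$, and $\Delta_\perp=M_\perp^*/\gamma$ has rank at most $r$. The inputs of layer $l$ are functions of the stream and of the coins of the lower layers. These generate a filtration independent of the coins of layer $l$. Each $X_t^{l-1}$ is a convex combination of zero and layer outputs. Hence $\|X_t^{l-1}\|_2\le3$ and $\nr{C+X_t^{l-1}}\le1+3\sqrt6<9$. Eq.~\eqref{eq:var} now gives
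\[
\E_{t-1}(A_t^l)^2\preceq(18+2\sigma^2)I\preceq v^2I .
\]

Sum Lemma \ref{lem:stack} over the epoch and apply Lemma \ref{lem:layer} to each of the $\gamma m$ layers. Writing $V$ for the marked output, we get
\[
\E\mathcal R+\frac{\gamma n}8\E\nf{V-\Delta}^2\le\frac32\varepsilon n\nf\Delta^2+\frac{5rv^2}\varepsilon+2v\sqrt{nL}\,\|M_\perp^*\|_* .
\]
Because $M^*\in\mathcal K$ and $C'$ is a nearest point of $\mathcal K$,
\[
\nf{C'-M^*}\le2\nf{C+\gamma V-M^*}=2\gamma\nf{V-\Delta}.
\]
Also $\frac32\nf\Delta^2\le2\nf{C-M^*}^2$. Apply Lemma \ref{lem:normal} with $b=(2v/\varepsilon)\sqrt{L/n}$, for which $2v\sqrt{nL}=\varepsilon nb=4v^2L/(\varepsilon b)$. Since $3\varepsilon\le1/64$, we obtain
\begin{equation}\label{eq:epoch}
\E\mathcal R+\frac n{32}\E\nf{C'-M^*}^2\le\frac n{64}\nf{C-M^*}^2+\frac{v^2}\varepsilon\Big(5r+4L\sum_{j:|\lambda_j^*|<b}\frac{|\lambda_j^*|}b\Big).
\end{equation}
For an unfinished epoch, the same bound holds without the term containing $C'$.

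Now take full expectations and sum over the epochs. The next epoch has length $2n$, so its first term on the right cancels the second term on the left of Eq.~\eqref{eq:epoch}. Only the initial term $\nf{M^*}^2/64$ remains. There are at most $1+\log_2T$ epochs.

The threshold $b$ shrinks by a factor $\sqrt2$ in each epoch. For fixed $j$, the ratios $|\lambda_j^*|/b$ that are below $1$ therefore sum to at most $1/(1-2^{-1/2})<4$ over all epochs. The total regret is at most
\[
\frac1{64}+\frac{rv^2}\varepsilon\big(5(1+\log_2T)+16L\big)=O\big(r\sigma^2\log(DT)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gfm}]
For a unit vector $\boldsymbol u$, the matrix $N_i=(e_i\boldsymbol u^\top+\boldsymbol ue_i^\top)/2$ has $\nr{N_i}\le1$. By Minkowski's inequality,
\begin{equation}\label{eq:phi}
\big(\E_{t-1}\|\Phi_t\boldsymbol u\|_2^4\big)^{1/2}\le\sum_{i=1}^D\big(\E_{t-1}\ip{N_i}{\Phi_t}^4\big)^{1/2}\le\kappa D .
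\end{equation}

(a) Rescale the labels so that $Y=1/3$, and let $f_t(X)=(y_t-\ip X{\Phi_t})^2$. The middle expression of Eq.~\eqref{eq:rsc} equals $\E_{t-1}\ip N{\Phi_t}^2$, so Eq.~\eqref{eq:rsc} holds. If $\nr X\le9$, the residual has conditional $L^4$ norm at most $10\sqrt\kappa$. Cauchy--Schwarz and Eq.~\eqref{eq:phi} give Eq.~\eqref{eq:var} with $\sigma^2=400\kappa^2D$. Theorem \ref{thm:main} proves the claim when $\nf{M^*}\le1$.

If $\nf{M^*}>1$, then $\|M^*\|_*^2\le r\nf{M^*}^2$ shows that $\ip{M^*}{\Phi_t}$ has conditional $L^2$ norm above $2/3$. Hence $F_t(M^*)\ge1/9\ge F_t(0)$, and the bound for the zero comparator applies. The running time follows because a product $\Phi_t\boldsymbol u$ costs $O(d)$ operations.

(b) For either label, the second derivative of the logistic loss is $\psi(u)=1/(2+2\cosh u)$. Put $\tau=500\kappa$. If $\nr X\le9$, Cauchy--Schwarz and Markov's inequality give
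\begin{align*}
\E_{t-1}\big[\psi(\ip X{\Phi_t})\ip N{\Phi_t}^2\big]&\ge\psi(\tau)\Big(\E_{t-1}\ip N{\Phi_t}^2-\frac{81\kappa^2}{\tau^2}\nr N^2\Big)\\
&\ge\frac{\psi(\tau)}2\Big(\nf N^2-\frac{\|N\|_*^2}{512r}\Big).
\end{align*}
Multiply the loss by $4/\psi(\tau)$. Taylor's formula then gives the lower bound in Eq.~\eqref{eq:rsc}. The bound $\psi\le1/4$ gives the upper one, with $\kappa/\psi(\tau)$ in place of $\kappa$. The logistic loss is $1$-Lipschitz, so Eq.~\eqref{eq:phi} gives Eq.~\eqref{eq:var} with $\sigma^2=16\kappa D/\psi(\tau)^2$. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Switching Case}

Under drift one may also want to compete with a changing model. A standard reduction \citep{fssw,hs} achieves this at the cost of one logarithmic factor.

\begin{cor}
Suppose that the conditional RIP holds, $|y_t|\le Y$ and $T\ge2$. There is a one-pass learner with $O(\kappa^2kd\log T)$ memory whose expected regret on every interval of $\{1,\dots,T\}$, against every rank-$k$ gFM, is $O(\kappa^2Y^2kd\log(dT)\log T)$. Against a sequence of gFMs with $S$ switches, its regret is at most $S+1$ times this bound.
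\end{cor}

\begin{proof}
Run a fresh copy of the learner of Theorem \ref{thm:gfm}(a) on each dyadic subinterval. There are at most $2T$ copies, and $O(\log T)$ are active at a time. Clip their predictions to $[-Y,Y]$, which does not increase their losses.

Give each copy initial weight $1$ and predict the weighted mean of the active copies. If this prediction has loss $\ell$ and an active copy has loss $\ell'$, multiply that copy's weight by $\exp((\ell-\ell')/(8Y^2))$. The function $u\mapsto\exp(-(y_t-u)^2/(8Y^2))$ is concave on $[-Y,Y]$, so the total weight of all copies never increases. The regret to each copy on its interval is therefore at most $8Y^2\log(2T)$. Every interval is a disjoint union of $O(\log T)$ dyadic ones, and Theorem \ref{thm:gfm}(a) applies to each.
\end{proof}

\section{Conclusion}

Under a conditional isometry condition on the features, a gFM can be learned in one pass and $O(kd)$ memory with minimax regret, without stationarity or a model for the labels. The same algorithm has logarithmic regret against low-rank matrices for general restricted strongly convex and smooth losses. Our guarantees hold in expectation and for oblivious streams. High-probability bounds and practical constants remain to be obtained.

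\appendix

\section{Preliminary}

We use the following classical facts.

\emph{Carleman's formula} \citep[Section 1.2]{boas}. If $g$ is a real polynomial with $g(0)=1$ and $\eta>0$, then
\begin{equation}\label{eq:carleman}
g'(0)\le\frac1{\pi\eta}\int_{-\pi/2}^{\pi/2}\log|g(\eta e^{\mathrm i\varphi})|^2\cos\varphi\,d\varphi+\frac1{2\pi}\int_{-\eta}^{\eta}\Big(\frac1{u^2}-\frac1{\eta^2}\Big)\log|g(\mathrm iu)|^2\,du .
\end{equation}
The right side exceeds the left by $2\sum_\zeta\mathrm{Re}(1/\zeta-\zeta/\eta^2)\ge0$. The sum is over the zeros of $g$ with $\mathrm{Re}\,\zeta>0$ and $|\zeta|<\eta$.

\emph{Hardy's inequality.} If $q_l\ge0$ and $\bar q_l=\frac1l\sum_{j\le l}q_j$, then $\sum_{l\le m}\bar q_l^2\le4\sum_{l\le m}q_l^2$.

\emph{Online gradient descent} \citep{zink}. Run projected gradient descent with step $\mu$ on convex functions $h_t$ over a closed convex set $\Theta$, starting from $\theta_1=0\in\Theta$. For every $\theta^*\in\Theta$,
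\begin{equation}\label{eq:ogd}
\sum_t\big[h_t(\theta_t)-h_t(\theta^*)\big]\le\frac{|\theta^*|^2}{2\mu}+\frac\mu2\sum_t|\nabla h_t(\theta_t)|^2 .
\end{equation}

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:frame}}

Define
\[
B(\zeta)=(I+\zeta A_n)\cdots(I+\zeta A_1),\qquad g(\zeta)=\det(W^\top B(\zeta)W).
\]
Then $g$ is a real polynomial with $g(0)=1$ and $g'(0)=\sum_t\tr(W^\top A_tW)$.

Fix a non-real $\zeta$, so that every $I+\zeta A_t$ is invertible, and write $B=B(\zeta)$. From an orthonormal $j$-frame $Z_1$, generate $Z_{t+1}=\mathrm{QR}((I+\zeta A_t)Z_t)$. The determinants of the triangular factors multiply. Using $\log\det H\le\tr(H-I)$ for $H\succ0$, we get
\begin{align}
\log\det(Z_1^\HH B^\HH BZ_1)&=\sum_t\log\det\big(I+2\,\mathrm{Re}(\zeta)\,Z_t^\HH A_tZ_t+|\zeta|^2Z_t^\HH A_t^2Z_t\big)\nonumber\\
&\le2\,\mathrm{Re}(\zeta)\sum_t\tr(Z_t^\HH A_tZ_t)+|\zeta|^2\sum_t\tr(Z_t^\HH A_t^2Z_t).\label{eq:volume}
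\end{align}
If $Z_1$ is independent of $\mathcal G_n$, the last sum has expectation at most $jv^2n$. Since $WW^\top\preceq I$, the left side is at least $\log|\det(W^\top BZ_1)|^2$. Taking $Z_1=W$ and $\zeta=\mathrm iu$ gives
\begin{equation}\label{eq:axis}
\E\log|g(\mathrm iu)|^2\le u^2jv^2n .
\end{equation}

Next take $\zeta=\eta e^{\mathrm i\varphi}$ with $\varphi\ne0$, and $Z_1=U_{1,j}$. The first $j$ columns of a QR iteration do not depend on the others, so $Z_t=U_{t,j}$. Factor $W^\top B=RO^\HH$, where $R$ is $j\times j$ and $O$ is an orthonormal $j$-frame. Then
\[
|g(\zeta)|\le|\det R|,\qquad|\det(W^\top BZ_1)|=|\det R|\,|\det(O^\HH Z_1)| .
\]
The frame $Z_1$ is independent of $O$. It has the law of $G(G^\HH G)^{-1/2}$ for a standard complex Gaussian $D\times j$ matrix $G$. By Gram--Schmidt, $\det(G^\HH G)$ is a product of Gamma variables with shapes $D-j+1,\dots,D$. Likewise $|\det(O^\HH G)|^2$ is a product of Gamma variables with shapes $1,\dots,j$. Raising a shape from $i$ to $i+1$ increases the expected logarithm by $1/i$. Therefore
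\[
-\E\log|\det(O^\HH Z_1)|^2\le j\sum_{i=1}^{D-1}\frac1i\le jL .
\]
Let $\Gamma(\varphi)=\E[\sum_t\tr(U_{t,j}^\HH A_tU_{t,j})\mid\varphi]$. Eq.~\eqref{eq:volume} now gives
\begin{equation}\label{eq:arc}
\E\log|g(\eta e^{\mathrm i\varphi})|^2\le jL+2\eta\cos\varphi\,\Gamma(\varphi)+\eta^2jv^2n .
\end{equation}

Take expectations in Eq.~\eqref{eq:carleman}. Eq.~\eqref{eq:volume} with $Z_1=W$ bounds both integrands above by integrable functions, so we may exchange expectation and integration. Inserting Eqs.~\eqref{eq:axis} and \eqref{eq:arc} gives
\[
\E g'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\Gamma(\varphi)\cos^2\varphi\,d\varphi+\frac{2jL}{\pi\eta}+\frac8{3\pi}\eta jv^2n .
\]
The first term on the right is $\E\sum_t\tr(U_{t,j}^\HH A_tU_{t,j})$. Both $2/\pi$ and $8/(3\pi)$ are below $1$. \qed

\subsection{Proof of Lemma \ref{lem:layer}}

Each of $S$, $\mathrm{Re}\,H^+$ and $\mathrm{Re}\,H^-$ has rank at most $2r$, so $\mathrm{rank}(V)\le6r$. The matrices $H^\pm$ are positive semidefinite, so $\tr(H^+H^-)\ge0$. Taking real parts and normal parts does not increase the Frobenius norm. Hence
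\[
\nf V^2\le\nf S^2+\nf{H^+-H^-}^2\le|\theta|^2\le9 .
\]
Moreover $\ip{V_t}{A_t}=\ip{\theta_t}{a_t}$. Thus $s(V_t;A_t)\le h_t(\theta_t)$, where $h_t(\theta)=\frac12|\theta|^2-\ip\theta{a_t}$.

Write $\Delta_\perp=\Delta^+-\Delta^-$ for its positive and negative parts. Let $\nu^\pm\in\R^r$ list the $r$ largest eigenvalues of $\Delta^\pm$ in decreasing order. Then $\theta^*=(\Delta_\parallel,\nu^+,\nu^-)$ satisfies $|\theta^*|=\nf\Delta$, so it lies in $\Theta$.

We have $\nf{A_\parallel}^2\le2\nf{AQ}^2$ and $A_\perp^2\preceq PA^2P$. Also $|\boldsymbol u^\HH A_\perp\boldsymbol u|^2\le\boldsymbol u^\HH A_\perp^2\boldsymbol u$ for unit $\boldsymbol u$. It follows that $\E|a_t|^2\le4rv^2$, and so $\E|\theta_t-a_t|^2\le18+8rv^2\le10rv^2$. By Eq.~\eqref{eq:ogd},
\begin{equation}\label{eq:lin}
\E\sum_{t\le n'}\big[h_t(\theta_t)-h_t(\theta^*)\big]\le\frac{\varepsilon n}2\nf\Delta^2+\frac{5rv^2}\varepsilon .
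\end{equation}

Let $W_j^\pm$ contain the top $j$ eigenvectors of $\Delta^\pm$. Put $A_t^\pm=\pm(A_t)_\perp$ and $\nu_{r+1}^\pm=0$. Summation by parts gives
\begin{align*}
h_t(\theta^*)-s(\Delta;A_t)&=\ip\Delta{A_t}-\ip{\theta^*}{a_t}\\
&=\sum_\pm\sum_{j=1}^r(\nu_j^\pm-\nu_{j+1}^\pm)\Big[\tr\big((W_j^\pm)^\top A_t^\pm W_j^\pm\big)-\tr\big((U_{t,j}^\pm)^\HH A_t^\pm U_{t,j}^\pm\big)\Big].
\end{align*}
The coefficients are nonnegative, and $\sum_\pm\sum_jj(\nu_j^\pm-\nu_{j+1}^\pm)=\|\Delta_\perp\|_*$. By Lemma \ref{lem:frame}, the expected sum over $t\le n'$ is at most
\[
(L/\eta+\eta v^2n)\|\Delta_\perp\|_*=2v\sqrt{nL}\,\|\Delta_\perp\|_* .
\]
Adding Eq.~\eqref{eq:lin} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stack}}

Drop the index $t$ and write $F(X)=F_t(C+X)$. Put $V^l=0$ for $l\le p$, so that $X^l$ is the mean of $V^1,\dots,V^l$. The points $C+X^l$, $C+\Delta$ and $M^*$ all have $\nr\cdot\le9$, so Eq.~\eqref{eq:rsc} applies to them.

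Fix $l>p$ and abbreviate $X=X^{l-1}$, $V=V^l$ and $G=\nabla F(X)$. Since $X^l=X+(V-X)/l$,
\begin{align*}
lF(X^l)&\le lF(X)+\ip G{V-X}+\frac\kappa p\nr{V-X}^2,\\
F(\Delta)&\ge F(X)+\ip G{\Delta-X}+\nf{\Delta-X}^2-\frac1{512}\nr{\Delta-X}^2 .
\end{align*}
The conditional mean of $A^l$ is $X-G$, so
\[
\rho^l=\ip G{V-\Delta}+\tfrac12\nf{V-X}^2-\tfrac12\nf{\Delta-X}^2 .
\]
Subtract the two inequalities and use $\nf{V-X}^2+\nf{\Delta-X}^2\ge\frac12\nf{V-\Delta}^2$. This gives
\begin{multline}\label{eq:step}
lF(X^l)-(l-1)F(X^{l-1})-F(\Delta)\\
\le\rho^l-\frac14\nf{V^l-\Delta}^2+\frac\kappa p\nr{V^l-X^{l-1}}^2+\frac1{512}\nr{\Delta-X^{l-1}}^2 .
\end{multline}

The rank of $X^{l-1}$ grows with $l$, so we bound the last two terms through the individual layers. Let $q_l=\nr{V^l-\Delta}$. The triangle inequality gives $\nr{\Delta-X^{l-1}}\le\bar q_{l-1}$ and $\nr{V^l-X^{l-1}}\le q_l+\bar q_{l-1}$. The rank of $V^l-\Delta$ is at most $8r$, so $q_l^2\le8\nf{V^l-\Delta}^2$. By Hardy's inequality and $p\ge1152\kappa$, the last two terms of Eq.~\eqref{eq:step} sum over $l>p$ to at most
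\[
\Big(\frac{9\kappa}p+\frac4{512}\Big)\sum_{l\le m}q_l^2\le\frac18\Big(p\nf\Delta^2+\sum_{l>p}\nf{V^l-\Delta}^2\Big).
\]
Summing Eq.~\eqref{eq:step} therefore yields
\[
mF(X^m)-pF(0)-(m-p)F(\Delta)\le\sum_{l>p}\Big(\rho^l-\frac18\nf{V^l-\Delta}^2\Big)+\frac p8\nf\Delta^2 .
\]

Finally, expand $F(0)$ and $F(\Delta)$ around $\gamma\Delta=M^*-C$ using the upper bound in Eq.~\eqref{eq:rsc}. The linear terms cancel because $p\gamma=(m-p)(1-\gamma)$. As $\mathrm{rank}(\Delta)\le2r$,
\[
pF(0)+(m-p)F(\Delta)-mF(\gamma\Delta)\le\kappa p\gamma\nr\Delta^2\le2\kappa p\nf\Delta^2 .
\]
Add the last two displays, divide by $m$, and use $3\kappa p/m\le\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem:normal}}

Write $M^*=\sum_j\lambda_j^*\boldsymbol u_j\boldsymbol u_j^\top$ with orthonormal $\boldsymbol u_j$. Then $\|M_\perp^*\|_*\le\sum_j|\lambda_j^*|\,\|P\boldsymbol u_j\|_2^2$, and the $j$-th term is at most $|\lambda_j^*|$. Since $PC=0$, we also have $\lambda_j^*P\boldsymbol u_j=P(M^*-C)\boldsymbol u_j$. When $|\lambda_j^*|\ge b$, the $j$-th term is therefore at most $\|(M^*-C)\boldsymbol u_j\|_2^2/b$. These bounds sum to at most $\nf{M^*-C}^2/b$. \qed

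\section{Proof of Proposition \ref{prop:ex}}

All expectations are conditional on the past. Write $N=\left[\begin{smallmatrix}n_0&\boldsymbol n^\top\\ \boldsymbol n&N'\end{smallmatrix}\right]$.

(a) Take $\beta=1$ and $J=I$. Then
\[
\ip N\Phi/\alpha=n_0+\sum_i\big(2n_ix_i+N'_{ii}(x_i^2-1)\big)+2\sum_{i<j}N'_{ij}x_ix_j ,
\]
and the summands are orthogonal in $L^2$. The Gram matrix of $(x_i,x_i^2-1)$ has trace $\E x_i^4$ and determinant $\E x_i^4-1-(\E x_i^3)^2$. Its smallest eigenvalue is thus bounded below. A constant $\alpha$ therefore gives $\E\ip N\Phi^2\ge\nf N^2$.

Burkholder's inequality gives $\|\sum_i\delta_i\|_{L^4}^2\le O(1)\sum_i\|\delta_i\|_{L^4}^2$ for martingale differences $\delta_i$. Apply it once to the first sum and twice to the second. This yields $\|\ip N\Phi\|_{L^4}^2=O(\nf N^2)$.

(b) Take $J=0$ and put $\chi=2\boldsymbol n^\top\boldsymbol x+\boldsymbol x^\top N'\boldsymbol x$, so that $\ip N\Phi=\alpha(\beta n_0+\chi)$. Diagonalizing $N'$ and using the eighth moments gives $\|\chi\|_{L^4}\le c_1\|N\|_*$ for a constant $c_1\ge1$. Given $\boldsymbol\xi$, the variance of $\chi$ is
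\[
4s^2\|\boldsymbol n+N'\boldsymbol\xi\|_2^2+2s^4\nf{N'}^2 .
\]
Also $\E\|N'\boldsymbol\xi\|_2^2\le\nf{N'}^2$. Hence $q=\E(\beta n_0+\chi)^2$ satisfies $2\|\boldsymbol n\|_2^2+\nf{N'}^2\le c_2q$ for a constant $c_2$.

Choose $\beta=64c_1\sqrt r$. From $\beta|n_0|\le\sqrt q+c_1\|N\|_*$ we get $n_0^2\le q+\|N\|_*^2/(2048r)$. The lower bound of Definition \ref{def:rip} follows with $\alpha^2=c_2+1$. Finally, $\|\ip N\Phi\|_{L^4}\le65\alpha c_1\sqrt r\,\nr N$, so $\kappa=O(k)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

By scaling we may take $Y=5$. Let $q=\lfloor k/2\rfloor$. Consider the monomials $x_i$ for $i\le d$ and $x_ix_j$ for $i\le q<j$. They are orthonormal under the Gaussian law, and their number is $K=d+q(d-q)\ge kd/4$. Every linear combination $h_\vartheta$ of them, with coefficients $\vartheta\in\R^K$, is a gFM of rank at most $2q\le k$.

Draw the coordinates of $\vartheta$ independently, with density $\sqrt K\cos^2(\pi\sqrt Ku/2)$ on $|u|\le1/\sqrt K$. This prior has Fisher information $\pi^2K$. Let $y_t$ be $h_\vartheta(\boldsymbol x_t)$ plus independent standard Gaussian noise. Since $\|\vartheta\|_2\le1$, Gaussian hypercontractivity gives $\|y_t\|_{L^4}\le3+3^{1/4}<5$ for every $\vartheta$.

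Given the past and the learner's coins, $\hat y_t$ is a function of $\boldsymbol x_t$. We may assume that it is square integrable, since otherwise the regret is infinite. Let $\hat\vartheta_t$ be the coefficients of its projection onto our monomials. The expected regret in round $t$ against $h_\vartheta$ is
\[
\E(\hat y_t-h_\vartheta(\boldsymbol x_t))^2\ge\E\|\hat\vartheta_t-\vartheta\|_2^2 .
\]
Each instance has Fisher information $1$ for each coordinate. The van Trees inequality \citep{gill} bounds the Bayes mean squared error of a scalar parameter below by the reciprocal of the sum of the data and prior Fisher informations. Apply it to each coordinate, conditionally on the others. The regret averaged over the prior is then at least
\[
\sum_{t=1}^T\frac K{t-1+\pi^2K}\ge K\log\Big(1+\frac T{\pi^2K}\Big).
\]
The right side increases with $K$, so it is $\Omega(kd\log(1+T/(kd)))$. Some fixed $\vartheta$ has at least this regret. \qed

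\end{document}
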